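\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\vn}{v_{\mathrm{nom}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\txi}{\tilde\xi}
\DeclareMathOperator{\re}{Re}

\title{An Exact Criterion for Safe Output Regulation\\ via Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control barrier function (CBF) filter makes a regulator safe, but it can destroy regulation even when it is inactive along the desired motion. This paper determines when that happens for passive linear loops. Let $x^\star(t)$ be the reference and $\gamma$ the barrier gain. We prove that if $x^\star-\ddot x^\star/\gamma^2$ stays in the convex safe set, then the filter preserves global regulation for every passive loop, whatever its order, gains and internal model. For polyhedral safe sets and periodic references the criterion is exact: if it fails at a single instant, some passive error-feedback regulator acquires an exponentially stable, safe, periodic motion with nonzero error. Sufficiency persists when the quadratic program of the filter is replaced by multiplier dynamics with an arbitrary time constant $\tau$. The same argument shows that the safe output-regulation flows of Ren, Liu, Wang, Su and Shi converge globally on convex programs for every $\tau$, with a global $O(\tau)$ bound on constraint violation. A planar example exhibits the threshold in closed form.
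\end{abstract}

\section{Introduction}

Output regulation asks a feedback system to track references and reject disturbances produced by an exosystem. Without constraints, the linear problem is solved by the internal model principle \cite{FW}. State constraints are now often handled by leaving the regulator unchanged and passing its command through a CBF safety filter \cite{Ames}. Safety then holds by construction. Whether regulation survives is a separate question, because the filter is a nonlinear element in a loop that contains an undamped internal model.

Ren, Liu, Wang, Su and Shi \cite{Ren} use this architecture for constrained optimization, building on the safe gradient flow of \cite{AC1}. Their ICBF-OR flow regulates equality residuals by proportional--integral feedback and filters the inequalities. Their A-ICBF-OR flow replaces the filtering program by multiplier dynamics. They prove local convergence of both flows, and convergence of the first from a whole safe component under curvature, regularity and boundary conditions. Their targets are constant. Algorithms with internal models of moving targets are studied in \cite{Casti}, where inequality constraints cause windup and obstruct the tracking analysis.

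The closed-loop theory of safety filters has also concentrated on constant targets. Filters can create equilibria, limit cycles and unbounded motions \cite{MCDC}. Stability tests for linear systems, expressed through the nominal and filtered modes, are given in \cite{MMA,Mousavi,Lawan}. The safe monotone flow of \cite{AC2} has global guarantees under convexity and monotonicity. Its contraction result needs strong monotonicity, which a loop with a lossless internal model lacks, and its solver-free version is analyzed by time-scale separation. For moving references, \cite{Cohen} bounds the tracking error. To our knowledge, no necessary and sufficient condition has been available for a filter to preserve asymptotic tracking.

The natural candidate is that the reference should itself pass the filter. For a polyhedron this means that $x^\star+\dot x^\star/\gamma$ is safe. We show that this first-order condition is not enough, and that the correct condition is of second order.

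The paper makes three contributions.
\begin{itemize}
\item We prove that the filter preserves global regulation for all passive linear loops whenever $x^\star-\ddot x^\star/\gamma^2$ is safe (Theorem~\ref{thm:suff}). Any number of convex constraints is allowed, and the test uses no model of the loop.
\item We prove the converse for polyhedra and periodic references (Theorem~\ref{thm:nec}). Every violation of the criterion causes loss of regulation, from an open set of safe initial states, for some passive error-feedback regulator.
\item We prove global convergence of the ICBF-OR and A-ICBF-OR flows on convex programs, without linear independence conditions or time-scale separation (Theorem~\ref{thm:convex}).
\end{itemize}

Several ingredients have precedents. For affine constraints, a constant target and the exact filter, our storage function reduces to the regularized gap function \cite{Fukushima} plus a squared distance. This combination is known from projection neural networks \cite{Xia}, and its gap part is the Lyapunov function of \cite{Ren}. Applying passivity to both a signal and its derivative is in the spirit of Popov's criterion. The converse closes loops one at a time on separated time scales, an idea that goes back to \cite{FF,Davison}.

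Section~\ref{sec:problem} sets up the loop and the filter, and Section~\ref{sec:diss} gives the dissipation inequality. Section~\ref{sec:main} states the criterion, and Section~\ref{sec:opt} treats optimization flows. Section~\ref{sec:disc} contains a discussion and examples, and Section~\ref{sec:concl} closes the paper. The proofs are in the appendices.

\medskip
\noindent\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$, and $\ii$ for the imaginary unit. Inequalities and the positive part $[\cdot]_+$ act entrywise. For $\lambda\ge0$, the $j$th entry of $[q]^+_\lambda$ is $q_j$ if $\lambda_j>0$ and $[q_j]_+$ if $\lambda_j=0$. The Fourier coefficients of a $2\pi$-periodic function are $\hat\psi_k=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(t)\ee^{-\ii kt}\,dt$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

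\subsection{Passive Regulation Loops}

Let $x\in\R^n$ be the constrained variable and let $z\in\R^{n_z}$ collect all other plant and controller states. With $\xi=(x,z)$ and $E=[I\ \ 0]^\top$, consider
\begin{equation}\label{eq:loop}
\dot\xi=-F(\xi)+w(t)+Eu,\qquad \vn:=E^\top\bigl(w(t)-F(\xi)\bigr).
\end{equation}
Here $w$ is a $C^1$ exogenous signal and $u$ is the safety correction. A \emph{reference} is a $C^2$ curve $x^\star$ with $x^\star$ and $\dot x^\star$ bounded. The error is $e:=x-x^\star$.

\begin{definition}[Passive loop]\label{def:loop}
System \eqref{eq:loop} is a \emph{passive loop} for $x^\star$ if $F(\xi)=M\xi$, if
\begin{equation}\label{eq:passive}
\xi^\top M\xi\ge\kappa\|x\|^2\qquad\text{for some $\kappa>0$ and all $\xi=(x,z)$,}
\end{equation}
and if for $u=0$ it has a solution $\xi^\star=(x^\star,z^\star)$. It is an \emph{error-feedback regulator} if in addition $-M$ is Hurwitz and $w=MEx^\star$, so that the nominal law uses only $e$ and $z$.
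\end{definition}

\begin{remark}
Condition \eqref{eq:passive} is output strict passivity from $u$ to $e$, written in energy coordinates. It allows undamped internal models. For example, take $f=\frac12x^\top Qx+c(t)^\top x$, $h=Hx-b(t)$ and
\[
\vn=-\nabla f-H^\top(K_ph+B^\top z),\qquad \dot z=\Omega z+Bh,\qquad \Omega^\top=-\Omega .
\]
Then \eqref{eq:passive} holds when $Q+H^\top K_pH\succ0$. The choice $\Omega=0$ is the proportional--integral law of \cite{Ren}, and $\Omega\ne0$ adds models of sinusoids.
\end{remark}

\subsection{Control Barrier Function Filters}

The safe set is $\Sg:=\{x:g(x)\le0\}$, where $g:\R^n\to\R^m$ has Jacobian $G$. The following holds throughout.

\begin{assumption}[Convex safe set]\label{ass:g}
Each $g_j$ is convex and $C^2$, and $g(\hat x)<0$ for some $\hat x$.
\end{assumption}

Fix a gain $\gamma>0$. The standard CBF filter is
\begin{equation}\label{eq:qp}
\dot x=\arg\min_v\bigl\{\tfrac12\|v-\vn\|^2:\ G(x)v+\gamma g(x)\le0\bigr\}.
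\end{equation}
Thus $u=-G(x)^\top\lambda$, where $\lambda\ge0$ is the least-norm multiplier of \eqref{eq:qp}. The approximate filter of \cite{Ren} instead uses
\begin{equation}\label{eq:dyn}
u=-G(x)^\top\lambda,\qquad \tau\dot\lambda=\bigl[G(x)\dot x+\gamma g(x)\bigr]^+_\lambda,\qquad\lambda(0)\ge0,
\end{equation}
with $\tau>0$. We refer to \eqref{eq:qp} as the case $\tau=0$, and then read every term containing $\tau$ as zero.

\medskip
\noindent\textbf{Objective:} Characterize the references for which $e(t)\to0$ for every filtered passive loop and every initial state.

\section{Dissipation and Safety Analysis}\label{sec:diss}

Associate with the reference the two curves
\begin{equation}\label{eq:yp}
y^\star:=x^\star+\frac{\dot x^\star}{\gamma},\qquad
p^\star:=x^\star-\frac{\ddot x^\star}{\gamma^2}=y^\star-\frac{\dot y^\star}{\gamma}.
\end{equation}
One computation covers two settings.
\begin{itemize}
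\item[(T)] \emph{Tracking.} System \eqref{eq:loop} is a passive loop for $x^\star$, and $\lambda^\star:=0$.
\item[(S)] \emph{Set-point.} $F$ is $C^1$ and monotone, $w=0$, and the constant pair $(\xi^\star,\lambda^\star)$ satisfies $F(\xi^\star)+EG(x^\star)^\top\lambda^\star=0$, $x^\star\in\Sg$, $\lambda^\star\ge0$ and $\lambda^{\star\top}g(x^\star)=0$. Here $y^\star=p^\star=x^\star$.
\end{itemize}
Along a solution, put $\txi:=\xi-\xi^\star$ and
\begin{align}
\Phi&:=\tfrac12\|\dot\txi\|^2-\lambda^\top\bigl(\gamma g(x)+G(x)\dot x^\star\bigr),\label{eq:Phi}\\
W&:=\Phi+\tfrac{\gamma^2}2\|\txi\|^2+\gamma\lambda^{\star\top}g(x)+\tfrac{\gamma\tau}2\|\lambda-\lambda^\star\|^2.\label{eq:W}
\end{align}
Define also the nonnegative quantities
\[
\mathcal N:=\txi^\top\bigl(F(\xi)-F(\xi^\star)\bigr),\qquad
\mathcal D:=\dot\txi^\top DF(\xi)\dot\txi+\sum_j\lambda_j\dot x^\top\nabla^2g_j(x)\dot x+\tau\|\dot\lambda\|^2 .
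\]

\begin{lemma}[Dissipation inequality]\label{lem:diss}
Assume (T) or (S), and let $\tau\ge0$. A local solution exists from every initial state. Along every solution $W$ is locally absolutely continuous, and almost everywhere
\begin{align}
W&\ge\tfrac12\|\dot\txi+\gamma\txi\|^2+\tfrac{\gamma\tau}2\|\lambda-\lambda^\star\|^2-\gamma\lambda^\top g(y^\star),\label{eq:lower}\\
\dot W&\le-\mathcal D-\gamma^2\mathcal N+\gamma^2\lambda^\top g(p^\star).\label{eq:decay}
\end{align}
\end{lemma}

Thus $y^\star$ controls the sign of the storage function, and $p^\star$ controls the sign of its derivative.

\begin{proposition}[Boundedness and safety]\label{prop:safe}
Assume (S), or assume (T) with $p^\star(t)\in\Sg$ for all $t\ge0$. Then $y^\star(t)\in\Sg$, every solution exists on $[0,\infty)$, and $\txi$, $\dot\txi$ and $\lambda$ are bounded. If $x(0)\in\Sg$, then
\[
g(x(t))\le\tau\lambda(t),\qquad t\ge0 .
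\]
The bound on $\lambda$ is uniform over $\tau\in[0,1]$ and over bounded sets of initial data. Hence the violation is $O(\tau)$, and it is zero for $\tau=0$.
\end{proposition}

\section{The Exact Criterion}\label{sec:main}

\subsection{Sufficiency}

\begin{theorem}[Global safe regulation]\label{thm:suff}
Suppose that
\begin{equation}\label{eq:crit}
x^\star(t)-\frac{\ddot x^\star(t)}{\gamma^2}\in\Sg\qquad\text{for all }t\ge0 .
\end{equation}
Then, for every passive loop, every $\tau\ge0$ and every initial state, $e(t)\to0$ and
\begin{equation}\label{eq:H1}
\kappa\int_0^\infty\bigl(\|\dot e\|^2+\gamma^2\|e\|^2\bigr)\,dt\le W(0).
\end{equation}
If moreover $-M$ is Hurwitz and $\sup_{t,j}g_j(p^\star(t))<0$, then $\txi(t)\to0$ and the filter switches off permanently after a finite time.
\end{theorem}

\subsection{Necessity}

\begin{assumption}[Polyhedron and periodic reference]\label{ass:poly}
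The $g_j$ are affine and define distinct facets of $\Sg$. The reference is a periodic trigonometric polynomial, and $g(y^\star(t))<0$ for all $t$.
\end{assumption}

The last inequality says that the filter is strictly inactive along the reference. It excludes only a borderline case. Indeed, \eqref{eq:qp} makes $\ee^{\gamma t}g_j(x(t))$ nonincreasing. A periodic limit of $x$ inherits this property, so regulation is impossible unless $g(y^\star)\le0$.

\begin{theorem}[Stable loss of regulation]\label{thm:nec}
Suppose Assumption~\ref{ass:poly} holds and \eqref{eq:crit} fails at some time. Then there is a passive error-feedback regulator for $x^\star$ whose interconnection with the filter \eqref{eq:qp} has an exponentially stable periodic solution with $g(x(t))<0$ for all $t$ and $e\not\equiv0$.
\end{theorem}

Without the filter this regulator achieves global exponential regulation. With the filter, the desired motion is still locally exponentially stable. The failure therefore cannot be detected near the reference. Together the two theorems give the characterization.

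\begin{corollary}[Exact criterion]\label{cor:iff}
Under Assumption~\ref{ass:poly}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:crit} holds.
\item[(ii)] For every passive loop and every $\tau\ge0$, all solutions satisfy $e(t)\to0$.
\item[(iii)] For every passive error-feedback regulator and $\tau=0$, $e(t)\to0$ from a dense set of initial states in $\Sg\times\R^{n_z}$.
\end{enumerate}
\end{corollary}

\section{Global Convergence of the Optimization Flows}\label{sec:opt}

Consider the problem of minimizing $f(x)$ subject to $h(x)=Hx-b=0$ and $g(x)\le0$. For symmetric $K_p,K_i\succ0$, the nominal law of \cite{Ren} is
\begin{equation}\label{eq:or}
\vn=-\nabla f(x)-H^\top\bigl(z+K_ph(x)\bigr),\qquad\dot z=K_ih(x).
\end{equation}
With \eqref{eq:qp} it gives the ICBF-OR flow, and with \eqref{eq:dyn} the A-ICBF-OR flow. Constant targets satisfy \eqref{eq:crit} automatically, and setting (S) allows nonlinear objectives and active constraints.

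\begin{theorem}[Global convergence for every $\tau$]\label{thm:convex}
Let $f$ be convex and $C^2$, and suppose a KKT point exists. For all $\gamma>0$, $\tau\ge0$ and $K_p,K_i\succ0$, every solution $(x(t),z(t))$ converges to a pair $(\bar x,\bar z)$ that belongs to a KKT triple $(\bar x,\bar z,\bar\lambda)$. If $\tau>0$, then also $\lambda(t)\to\bar\lambda$. The conclusions of Proposition~\ref{prop:safe} hold.
\end{theorem}

\begin{remark}
For convex programs and a common linear barrier gain, Theorem~\ref{thm:convex} removes the compactness, linear independence, boundary compatibility and mixed MFCQ hypotheses of \cite[Theorem~2]{Ren}. It also makes the convergence and violation results of \cite{Ren} for the A-ICBF-OR flow global, and removes the upper bound on $\tau$ for convergence. Related discrete-time schemes for convex programs are the virtual-queue method \cite{YN} and the Chambolle--Pock method with large extrapolation \cite{BUG}.
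\end{remark}

\section{Discussion and Examples}\label{sec:disc}

\subsection{Meaning of the Criterion}

Let $b=-g_j(x)$ be the margin to an affine constraint. While that constraint binds in \eqref{eq:qp}, $\dot b=-\gamma b$ and hence $\ddot b=\gamma^2b$. Condition \eqref{eq:crit} reads $\ddot b^\star\le\gamma^2b^\star$. In words, the reference must never brake harder than the filter would at the same margin. For $b^\star=b_0+b_1\cos\omega t$, the first-order condition and the criterion are, respectively,
\[
|b_1|\sqrt{1+\omega^2/\gamma^2}\le b_0
\qquad\text{and}\qquad
|b_1|\,(1+\omega^2/\gamma^2)\le b_0 .
\]
For any interior reference, $\gamma^2\ge\sup_t\|\ddot x^\star\|/\operatorname{dist}(x^\star,\partial\Sg)$ is a tuning rule that works for all passive loops.

\subsection{A Planar Example}

The regulator constructed for Theorem~\ref{thm:nec} has high order. If feedforward is allowed, the threshold is already visible with two states. Identify $\R^2$ with $\mathbb C$ and let
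\[
x^\star=\varrho\,\ee^{\ii\omega t},\qquad\vn=\dot x^\star-(\gamma-\ii\nu)e,\qquad\omega,\nu>0 .
\]
This loop is passive with $\kappa=\gamma$. For a polyhedron, \eqref{eq:qp} takes the form
\begin{equation}\label{eq:proj}
\dot x=\gamma\bigl(\Pi_{\Sg}(Y)-x\bigr),\qquad Y:=x+\vn/\gamma .
\end{equation}
First use the projection $\Pi$ onto the unit disc in \eqref{eq:proj}. Put $c=(1+\omega^2/\gamma^2)^{-1/2}$. Then $y^\star$ is interior exactly when $\varrho<c$, and \eqref{eq:crit} holds exactly when $\varrho\le c^2$.

Take any $\varrho\in(c^2,c)$. With $X=\ee^{-\ii\omega t}x/c$, $\sigma=\varrho/c$ and $\zeta=\zeta_1+\ii\zeta_2=\ii\nu/(\gamma+\ii\omega)$, we obtain
\[
\dot X=(\gamma+\ii\omega)\bigl(\Pi(\sigma+\zeta(X-\sigma))-X\bigr).
\]
Since $\zeta_2=c|\zeta|$ and $\sigma>c$, the number $R=\zeta_1+(\sigma^2|1-\zeta|^2-\zeta_2^2)^{1/2}$ is real and exceeds $\max\{1,\zeta_1\}$ for large $\nu$. The point $X=\sigma(1-\zeta)/(R-\zeta)$ is then an equilibrium on the unit circle. Its Jacobian has trace $-2\gamma$ and determinant $(\gamma^2+\omega^2)(1-\zeta_1/R)>0$, so it is exponentially stable. For $\gamma=\omega=1$, $\nu=8$ and $\varrho=0.6$, the steady error is $|e|=(3+\sqrt2)/(5\sqrt2)\approx0.62$, which exceeds the reference amplitude.

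Projections onto circumscribed regular polygons converge to $\Pi$ locally uniformly. By robustness of exponential stability \cite[Lemma~9.2]{Khalil}, a polygon with sufficiently many sides keeps an open set of safe initial states near this motion forever.

\subsection{Passivity Alone Is Not Enough}

Theorem~\ref{thm:suff} also uses time invariance of $M$, and this cannot be dropped. Let $\Sg=\{x_1+\ii x_2:x_1\ge-1\}$ and $x^\star=0$. Choose a smooth periodic $x_1>0$ with $\dot x_1+\gamma(1+x_1)\ge0$, with equality on an interval. Choose a smooth nonzero $\lambda\ge0$ of the same period, supported where equality holds. Let $c>0$ be the mean of $\lambda x_1$, and define $x_2>0$ by $\frac12|x|^2=C+\int_0^t(\lambda x_1-c)$ with $C$ large. Then $M(t):=(\lambda-\dot x)/x$ has real part $c/|x|^2>0$. Yet $x$ is a nonzero periodic solution of the filtered loop with $\vn=-M(t)x$.

\section{Conclusion}\label{sec:concl}

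A CBF filter preserves output regulation for all passive linear loops when $x^\star-\ddot x^\star/\gamma^2$ is safe. For polyhedra and periodic references, no weaker condition has this property. The underlying dissipation inequality also gives global convergence of the exact and approximate safe output-regulation flows on convex programs.

The converse concerns the whole class of passive loops, so a particular loop may tolerate a smaller gain. Exact thresholds for curved constraints, unequal barrier gains and quasi-periodic references are not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:diss}}

\emph{Step 1: Solutions.} Let $\epsilon_0:=-\max_jg_j(\hat x)>0$. By convexity, $\hat v=\gamma(\hat x-x)$ satisfies every constraint of \eqref{eq:qp} with slack at least $\gamma\epsilon_0$, at every $x\in\R^n$. The optimizer $v$ is therefore unique and locally bounded. So are all multipliers locally bounded, because
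\[
\gamma\epsilon_0\|\lambda\|_1\le\lambda^\top G(v-\hat v)=(\vn-v)^\top(v-\hat v).
\]
Passing to limits in the KKT conditions shows that $v$ is continuous in $(t,\xi)$. Hence $C^1$ solutions exist for $\tau=0$. For $\tau>0$ the closed loop is a projected dynamical system with locally Lipschitz data, and it has absolutely continuous local solutions \cite{NZ}. In both cases, with $\dot g=G\dot x$,
\begin{equation}\label{eq:slack}
s:=\tau\dot\lambda-\dot g-\gamma g\ge0,\qquad\lambda^\top s=0,\qquad\tau\dot\lambda^\top s=0 .
\end{equation}

\emph{Step 2: Derivative of $\Phi$.} Regard $\Phi$ as a $C^1$ function of $(t,\xi,\lambda)$ by substituting $\dot\txi=w-\dot\xi^\star-F(\xi)-EG^\top\lambda$. It is convex in $\lambda$, with gradient $-(\dot g+\gamma g)$. We have $w-\dot\xi^\star=M\xi^\star$ in (T) and $w-\dot\xi^\star=0$ in (S). In both settings, with $\lambda$ frozen, the derivative of the substituted expression is $-DF\dot\txi-EQ_\lambda\dot x$, where $Q_\lambda=\sum_j\lambda_j\nabla^2g_j$. The derivative of $\Phi$ with $\lambda$ frozen is thus
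\[
-\dot\txi^\top DF\dot\txi-\dot e^\top Q_\lambda\dot x-\gamma\lambda^\top\dot g-\dot x^{\star\top}Q_\lambda\dot x-\lambda^\top G\ddot x^\star .
\]
If $\tau>0$, the variation of $\lambda$ adds $-(\dot g+\gamma g)^\top\dot\lambda=-\tau\|\dot\lambda\|^2$.

If $\tau=0$, then $\lambda(t)$ minimizes $\Phi(t,\xi(t),\cdot)$ over $\lambda\ge0$. The minimum is locally Lipschitz in $t$, since the minimizers are locally bounded. It touches $t'\mapsto\Phi(t',\xi(t'),\lambda(t))$ from below at $t'=t$. Its derivative, where it exists, is therefore the frozen one. For all $\tau\ge0$ we obtain
\begin{equation}\label{eq:dPhi}
\dot\Phi=-\mathcal D-\gamma\lambda^\top\dot g-\lambda^\top G\ddot x^\star .
\end{equation}

\emph{Step 3: The two inequalities.} Convexity and $\lambda^{\star\top}g(x^\star)=0$ give
\begin{equation}\label{eq:fejer}
\txi^\top\dot\txi=-\mathcal N+\lambda^{\star\top}G(x^\star)e-\lambda^\top Ge\le-\mathcal N+\lambda^{\star\top}g-\lambda^\top Ge .
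\end{equation}
Completing the square in \eqref{eq:W} and using \eqref{eq:fejer},
\[
W\ge\tfrac12\|\dot\txi+\gamma\txi\|^2+\tfrac{\gamma\tau}2\|\lambda-\lambda^\star\|^2-\gamma\lambda^\top\bigl[g+G(y^\star-x)\bigr].
\]
The bracket is at most $g(y^\star)$, which proves \eqref{eq:lower}. Next, by \eqref{eq:dPhi}, \eqref{eq:slack} and \eqref{eq:fejer},
\begin{align*}
\dot W&=-\mathcal D-\lambda^\top G\ddot x^\star+\gamma(\lambda-\lambda^\star)^\top(s+\gamma g)+\gamma^2\txi^\top\dot\txi\\
&\le-\mathcal D-\gamma^2\mathcal N+\gamma^2\lambda^\top\bigl[g+G(p^\star-x)\bigr].
\end{align*}
This bracket is at most $g(p^\star)$, which proves \eqref{eq:decay}.

\section{Proof of Proposition~\ref{prop:safe}}

By \eqref{eq:yp} and boundedness of $y^\star$,
\begin{equation}\label{eq:avg}
y^\star(t)=\int_0^\infty\gamma\ee^{-\gamma t'}p^\star(t+t')\,dt'\in\Sg .
\end{equation}
Lemma~\ref{lem:diss} now gives $\frac12\|\dot\txi+\gamma\txi\|^2\le W\le W(0)$. Hence $\|\txi\|\le\max\{\|\txi(0)\|,\sqrt{2W(0)}/\gamma\}$, and $\dot\txi$ is bounded. By \eqref{eq:loop}, $G^\top\lambda$ is bounded. The inequality $W\le W(0)$ then bounds $-\lambda^\top g(x)$ from above. Convexity yields
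\[
\epsilon_0\|\lambda\|_1\le-\lambda^\top g(\hat x)\le-\lambda^\top g(x)+\|G^\top\lambda\|\,\|\hat x-x\| .
\]
So $\lambda$ is bounded and solutions are forward complete. These bounds depend on $\tau$ and the initial data only through upper bounds for $W(0)$ and $\|\txi(0)\|$, which gives the uniformity.

Finally, \eqref{eq:slack} gives $\frac{d}{dt}(\tau\lambda-g)=s+\gamma g\ge-\gamma(\tau\lambda-g)$. Thus $\tau\lambda-g$ stays nonnegative.

\section{Proof of Theorem~\ref{thm:suff}}

By \eqref{eq:passive}, $\mathcal D\ge\kappa\|\dot e\|^2$ and $\mathcal N\ge\kappa\|e\|^2$. Since $W\ge0$, integrating \eqref{eq:decay} gives \eqref{eq:H1}, and hence $e\to0$.

Suppose further that $g(p^\star)\le-\epsilon<0$ and that $-M$ is Hurwitz. By \eqref{eq:decay}, $\lambda$ is integrable, and so is $u$. Since $\dot\txi=-M\txi+Eu$, we get $\txi\to0$. By \eqref{eq:avg} and convexity,
\[
G(x^\star)\dot x^\star+\gamma g(x^\star)\le\gamma g(y^\star)\le-\gamma\epsilon .
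\]
Therefore $G\vn+\gamma g\le-\gamma\epsilon/2$ for large $t$, and \eqref{eq:slack} gives
\[
\tau\lambda^\top\dot\lambda=\lambda^\top(G\vn+\gamma g)-\|G^\top\lambda\|^2\le-\tfrac{\gamma\epsilon}2\|\lambda\| .
\]
For $\tau=0$ this forces $\lambda=0$. For $\tau>0$ it drives $\lambda$ to zero in finite time and keeps it there.

\section{Proof of Theorem~\ref{thm:nec}}

We find an oscillation that touches the filter once per period and receives energy from it in each of its harmonics (Steps 1--2). We then design slow passive dynamics that sustain it stably (Steps 3--4), and realize them as a regulator (Steps 5--6).

Rescale time so that $x^\star$ has period $2\pi$ and degree at most $\ell$. This rescales $\gamma$ and $M$ and preserves all hypotheses. Let $L=1+\gamma^{-1}d/dt$, and let $P$ be the orthogonal projection onto the harmonics $|k|\le\ell$.

Suppose $p^\star$ violates $g_1$. Normalize $a:=\nabla g_1$ to unit length, which does not change \eqref{eq:qp}. Put $r^\star:=-g_1(y^\star)>0$. By \eqref{eq:yp}, $\dot r^\star/r^\star>\gamma$ somewhere. This function has mean zero, so at some time it exceeds $\gamma$ and has negative derivative. Shifting that time to zero,
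\begin{equation}\label{eq:t0}
\dot r^\star(0)>\gamma r^\star(0),\qquad\dot r^\star(0)^2>r^\star(0)\ddot r^\star(0).
\end{equation}
Choose $\bar y$ in the relative interior of the first facet. Set $d:=(\bar y-y^\star(0))/r^\star(0)$, so that $a^\top d=1$.

\medskip\noindent\emph{Step 1: A grazing oscillation.}
We construct integers $N\ge K>\ell$, with $\ddot r^\star(0)+K^2r^\star(0)>0$, and a function $\beta$ in the space $\mathcal H$ of real trigonometric polynomials with harmonics $\ell<|k|\le N$, such that:
\begin{enumerate}
\item[(a)] $\re\hat\beta_k>0$ for $\ell<|k|\le N$;
\item[(b)] $r:=r^\star+L\beta$ satisfies $r(0)=\dot r(0)=0$, $\ddot r(0)>0$, and $r(t)>0$ for $0<|t|\le\pi$;
\item[(c)] $y:=y^\star-(L\beta)d$ satisfies $g_j(y)<0$ for $j\ne1$.
\end{enumerate}
Note that $g_1(y)=-r$. Define
\[
U_N=\cos^{2N}(t/2),\qquad V_N(t)=\int_0^t(U_N-PU_N),\qquad C_N=N^{-5}\sum_{k=\ell+1}^N\cos kt .
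\]
Since $\int_{-\pi}^\pi U_N\to0$, both $PU_N$ and $C_N$ tend to zero in $C^3$. The function $V_N\in\mathcal H$ is odd and tends to zero uniformly. Set $\beta=A\cos Kt+C_N-\gamma BV_N$. The conditions $r(0)=\dot r(0)=0$ are
\[
B\bigl(1-PU_N(0)\bigr)=r^\star(0)+A+C_N(0)
=\gamma^{-2}\bigl(\gamma\dot r^\star(0)-AK^2+\ddot C_N(0)\bigr).
\]
For fixed $K$ and large $N$ they have a unique solution, and as $N\to\infty$,
\[
A\to A_\infty=\frac{\gamma\dot r^\star(0)-\gamma^2r^\star(0)}{K^2+\gamma^2},\qquad B\to r^\star(0)+A_\infty .
\]
By \eqref{eq:t0}, $A_\infty>0$, so (a) holds for large $N$.

Since $U_N(t)(y^\star(t)-y^\star(0))\to0$ uniformly,
\[
y=(1-U_N)y^\star+U_N\bar y+O(1/K)+o(1)\qquad(N\to\infty),
\]
uniformly in $t$. Choose $K$ large and then $N$ large. This gives (c). It also gives $r>0$ for $N^{-1/2}\le|t|\le\pi$, where $U_N\le\ee^{-1/4}$. For $|t|\le N^{-1/2}$ and large $N$ we have $\dot U_N=O(\sqrt N)$ and
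\[
\ddot U_N=NU_N\bigl(N\tan^2(t/2)-\tfrac12\sec^2(t/2)\bigr)\le-N/6 .
\]
Hence $\ddot r=-B\ddot U_N+O(\sqrt N)>0$ there, which proves (b). From now on $K$, $N$ and $\beta$ are fixed.

\medskip\noindent\emph{Step 2: A small filter pulse.}
Let $b\in\mathcal H$ be near $\beta$, and let $v$ be a small $\R^n$-valued trigonometric polynomial of degree at most $\ell$. Suppose that in \eqref{eq:proj}
\begin{equation}\label{eq:Y}
Y=y^\star-(Lb)d+v/\gamma .
\end{equation}
By (b) and (c), only the first constraint can bind. Thus $u=-a\lambda$, with
\begin{equation}\label{eq:lam}
\lambda=[q]_+,\qquad q=a^\top v-\gamma(r^\star+Lb).
\end{equation}
For small $\eta>0$ take $b=(1+\eta)\beta$ and $v=a\chi$ with $\chi$ scalar. Then $q=\chi+\gamma\eta r^\star-\gamma(1+\eta)r$. If $\max|\chi|\le\eta^{5/4}$, then (b) gives $P[q]_+=O(\eta^{3/2})$. Brouwer's theorem yields such a $\chi$ with $\chi=P[q]_+$. Denote the resulting pulse by $\lambda^\eta$.

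We have $q(0)>0$, and $q\to-\gamma r$ with all derivatives as $\eta\to0$. Hence $\{q>0\}$ is a single interval $\mathcal C=(t_\eta-\delta,t_\eta+\delta)$ in each period, with $t_\eta,\delta\to0$. Its endpoints are simple zeros of $q$. Moreover,
\begin{equation}\label{eq:mass}
\Lambda:=\int_{\mathcal C}\lambda^\eta=\bigl(\tfrac23\gamma\ddot r(0)+o(1)\bigr)\delta^3,\qquad 2\pi\hat\lambda^\eta_k/\Lambda\to1\quad(|k|\le N).
\end{equation}

\medskip\noindent\emph{Step 3: A nonsingular path of harmonic gains.}
For $b\in\mathcal H$ and $\rho=Lb$, define
\[
D(b):=\rho(0)\bigl(\ddot r(0)-\ddot\rho(0)\bigr)+\dot\rho(0)^2 .
\]
With $r^\star$ and its derivatives evaluated at zero,
\[
D(\beta+c\cos Kt)=(\dot r^{\star2}-r^\star\ddot r^\star)+c\bigl[\ddot r^\star+K^2(2\dot r^\star/\gamma-r^\star)\bigr]+c^2(K^2+K^4/\gamma^2).
\]
This is positive for all $c\ge0$, by \eqref{eq:t0} and the choice of $K$. The coefficient of $c^2$ does not depend on $\beta$. So for large $c_0$, $D$ is also positive on the segment from $c_0\cos Kt$ to $\beta+c_0\cos Kt$. Let $\beta_\sigma$, $\sigma\in[0,1]$, traverse the polygonal path
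\[
0\ \longrightarrow\ c_0\cos Kt\ \longrightarrow\ \beta+c_0\cos Kt\ \longrightarrow\ \beta .
\]
Let $Z_\sigma$ be the Fourier multiplier with symbol $Z_{\sigma,k}=(1+\eta)\hat\beta_{\sigma,k}/\hat\lambda^\eta_k$ for $\ell<|k|\le N$, and zero otherwise. By (a) and \eqref{eq:mass}, for small $\eta$,
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_1\lambda^\eta=(1+\eta)\beta,\qquad\re Z_{\sigma,k}\ge0 .
\end{equation}
We claim that, for small $\eta$ and all $\sigma$, the equations
\begin{equation}\label{eq:kernel}
\psi=-\mathbf 1_{\mathcal C}\,\phi,\qquad\phi=\gamma LZ_\sigma\psi-P\psi
\end{equation}
have only the zero solution.

On the first segment $Z_\sigma$ acts only on the harmonics $\pm K$, and $\re\bigl((\gamma+\ii K)Z_{\sigma,K}\bigr)\ge0$ by \eqref{eq:mass}. Therefore $0=\int\psi(\psi+\phi)\ge\int(\psi-P\psi)^2$. So $\psi$ is a trigonometric polynomial that vanishes off $\mathcal C$, and $\psi=\phi=0$.

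On the other two segments, suppose nonzero solutions exist along a sequence $\eta\to0$. Each $\phi$ is a trigonometric polynomial of degree at most $N$. Normalize it to unit norm, and pass to a subsequence along which $\phi$ and $\sigma$ converge. Taylor expansion at $t_\eta$ gives
\begin{gather*}
m_0:=\int\psi=-2\delta\phi(t_\eta)+O(\delta^3),\qquad
m_1:=\int(t-t_\eta)\psi=-\tfrac23\delta^3\dot\phi(t_\eta)+O(\delta^4),\\
2\pi\hat\psi_k=\ee^{-\ii kt_\eta}(m_0-\ii km_1)+O(\delta^2|m_0|+\delta^4),\qquad|k|\le N .
\end{gather*}
On these segments $|\hat\beta_{\sigma,K}|$ is bounded below. The $K$th harmonic of \eqref{eq:kernel} thus gives $\hat\psi_K=O(\delta^3)$, whence $m_0=O(\delta^3)$. Along a further subsequence, $m_0/\Lambda\to\mu_0$ and $m_1/\Lambda\to\mu_1$. By \eqref{eq:mass}, the limit of $\phi$ satisfies
\[
\phi(0)=0,\qquad\dot\phi(0)=-\gamma\ddot r(0)\mu_1,\qquad\phi=\gamma(\mu_0\rho-\mu_1\dot\rho),\qquad\rho=L\beta_\sigma .
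\]
These are two homogeneous linear equations for $(\mu_0,\mu_1)$ with determinant $D(\beta_\sigma)>0$. Hence $\phi=0$, a contradiction. The claim follows.

\medskip\noindent\emph{Step 4: Stable slow dynamics.}
Take a partition $0=\sigma_0<\dots<\sigma_J=1$, put $\Delta_j=Z_{\sigma_j}-Z_{\sigma_{j-1}}$, and let $\epsilon_1>\dots>\epsilon_J>0$. With primes denoting derivatives in a slow time, consider
\begin{equation}\label{eq:slow}
\hat v_l'=-\frac{\hat v_l-a\hat\lambda_l}{\gamma+\ii l}\quad(|l|\le\ell),\qquad
b_j'=\epsilon_j(-b_j+\Delta_j\lambda)\quad(1\le j\le J).
\end{equation}
Here $b_j\in\mathcal H$, and $\lambda$ is given by \eqref{eq:lam} with $b=\sum_jb_j$. By Step~2 and \eqref{eq:Z}, $v=aP\lambda^\eta$, $b_j=\Delta_j\lambda^\eta$ is an equilibrium. The vector field is $C^1$ near it, and the variation of $\lambda$ is $\mathbf 1_{\mathcal C}$ times the variation of $q$.

Let $\Sigma_j$ be the linearization restricted to the states $v,b_1,\dots,b_j$. Give it an input in $\mathcal H$ that is added to $b$, and take as output the $\mathcal H$-component of the variation of $\lambda$. For small $\eta$, $\Sigma_0$ is Hurwitz, since its matrix is an $O(\delta)$ perturbation of one with eigenvalues $-1/(\gamma+\ii l)$. Fix such an $\eta$.

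The static gain $\Gamma_{\sigma_j}$ of $\Sigma_j$ is found by solving the inhomogeneous version of \eqref{eq:kernel}. By Step~3, $\Gamma_\sigma$ is defined and continuous on $[0,1]$. Choose the partition so fine that $\Delta:=\max_{j,k}|\Delta_{j,k}|$ satisfies
\begin{equation}\label{eq:fine}
\Delta\max_\sigma\|\Gamma_\sigma\|<1,\qquad 8N\|d\|^2\Delta<\frac{\gamma}{\gamma^2+(N+1)^2},
\end{equation}
where $\mathcal H$ carries the $L^2$ norm.

Suppose $\Sigma_{j-1}$ is Hurwitz. As $\epsilon_j\to0$, a Schur complement shows that the eigenvalues of $\Sigma_j$ are those of $\Sigma_{j-1}$ up to $o(1)$, together with $\epsilon_j(s+o(1))$, where $s$ ranges over the eigenvalues of $-I+\Delta_j\Gamma_{\sigma_{j-1}}$. This matrix is Hurwitz by \eqref{eq:fine}. Choosing $\epsilon_1,\epsilon_2,\dots$ successively small therefore makes the Jacobian of \eqref{eq:slow} Hurwitz.

We may also take the ratios $\epsilon_{j+1}/\epsilon_j$ as small as we like. For any real $\omega$, the factors $(1+\ii\omega/\epsilon_j)^{-1}$ are then close to $1$ before some index and close to $0$ after it, and the factor at that index has modulus at most $1$. The partial sums of the $\Delta_{j,k}$ have nonnegative real part by \eqref{eq:Z}. We can thus arrange that
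\begin{equation}\label{eq:almostPR}
\re\sum_j\frac{\Delta_{j,k}}{1+\ii\omega/\epsilon_j}\ge-2\Delta\qquad\text{for all $k$ and all real $\omega$.}
\end{equation}

\medskip\noindent\emph{Step 5: A passive error-feedback regulator.}
For small $\theta>0$, define
\[
S(s)=\sum_{j=1}^J\sum_{\ell<|k|\le N}\frac{\theta\epsilon_j\Delta_{j,k}}{s-\ii k+\theta\epsilon_j},\qquad
T(s)=\frac{I-\theta c_1dd^\top}{s+\gamma}+S(s)\,dd^\top,
\]
where $c_1=\sum_{j,k}\epsilon_j\Delta_{j,k}\in\R$. The matrix $T$ is real rational and stable, and $sT(s)\to I$ as $s\to\infty$. By \eqref{eq:almostPR}, $\re S(\ii\omega)\ge-4N\Delta$. For $|\omega|\ge N+1$ we also have $\re S(\ii\omega)=O(\theta/\omega^2)$. Together with \eqref{eq:fine}, this gives for small $\theta$
\[
T(\ii\omega)+T(\ii\omega)^*\succeq c\,(1+\omega^2)^{-1}I\qquad\text{for some $c>0$ and all $\omega$.}
\]
So $T$ is strictly positive real. By the Kalman--Yakubovich--Popov lemma \cite[Lemmas~6.1 and~6.3]{Khalil}, it has a minimal realization $(A_T,C^\top,C)$ with $A_T+A_T^\top\prec0$. Since $CC^\top=\lim sT(s)=I$, an orthogonal change of coordinates makes $C=[I\ \ 0]$.

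Let $R(s)=\sum_{|l|\le\ell}(s-\ii l)^{-1}I$. It has a minimal realization $(\Omega,B_R,B_R^\top)$ with $\Omega$ skew-symmetric. The interconnection
\begin{equation}\label{eq:inter}
e=T(s)(u+v),\qquad v=-\theta R(s)e
\end{equation}
has the state equation $\dot\txi=-M\txi+Eu$, where
\[
-M=\begin{bmatrix}A_T&-\sqrt\theta\,C^\top B_R^\top\\ \sqrt\theta\,B_RC&\Omega\end{bmatrix}.
\]
This $M$ satisfies \eqref{eq:passive}. It follows from LaSalle's principle and observability of $(\Omega,B_R^\top)$ that $-M$ is Hurwitz.

Take $w=MEx^\star$. Then $(e,z)$ obeys the same state equation with input $u-\dot x^\star$. The transfer matrix $(T^{-1}+\theta R)^{-1}$ from this input to $e$ vanishes at $s=\ii l$ for $|l|\le\ell$. The periodic solution for $u=0$ therefore has the form $\xi^\star=(x^\star,z^\star)$. We have built a passive error-feedback regulator whose deviation from $\xi^\star$ is described by \eqref{eq:inter}.

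\medskip\noindent\emph{Step 6: Averaging.}
Write \eqref{eq:inter} in modal coordinates, omitting modes with $\Delta_{j,k}=0$. These modes are undriven in \eqref{eq:slow}, so omitting them keeps its Jacobian Hurwitz. The remaining poles of $S$ are distinct, so the modal realization of $T$ is minimal. With
\[
v=\sum_l\hat v_l\ee^{\ii lt},\qquad b_j=\sum_k\hat b_{j,k}\ee^{\ii kt},\qquad b=\sum_jb_j,\qquad e=e_0-bd,
\]
the equations are
\begin{align*}
\dot e_0&=-\gamma e_0+(I-\theta c_1dd^\top)(u+v),\qquad
\dot{\hat v}_l=-\theta\ee^{-\ii lt}e,\\
\dot{\hat b}_{j,k}&=-\theta\epsilon_j\bigl(\hat b_{j,k}+\Delta_{j,k}\ee^{-\ii kt}d^\top(u+v)\bigr).
\end{align*}
Substitute these into $Y=y^\star+e+(\dot e-u)/\gamma$. The result is \eqref{eq:Y}, with $L$ acting on frozen coefficients, plus the term $(\theta/\gamma)d\sum_j\epsilon_jb_j$.

Let $X$ collect the slow coefficients. For small $\theta$ and $X$ near the equilibrium of \eqref{eq:slow}, the filter switches twice per period, and it does so transversally by Step~2. The period map therefore has the form
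\[
(X,e_0)\mapsto\bigl(X+\theta\mathcal P(X,e_0,\theta),\ \ee^{-2\pi\gamma}e_0+\mathcal Q(X,e_0,\theta)\bigr),
\]
with $\mathcal P$ and $\mathcal Q$ of class $C^1$ and $\mathcal Q(X,e_0,0)$ independent of $e_0$.

At $\theta=0$, the fixed-point equation for $e_0$ selects the periodic response, whose $l$th harmonic is $(\hat v_l-a\hat\lambda_l)/(\gamma+\ii l)$. Substituting it into $\mathcal P$ gives $2\pi$ times the vector field \eqref{eq:slow}, because $b$ and $v$ have no harmonic in common and $d^\top u=-\lambda$. By Step~4 and the implicit function theorem, the period map has a fixed point for small $\theta>0$. Its multipliers are $\ee^{-2\pi\gamma}+o(1)$ and $1+2\pi\theta(s+o(1))$, where $s$ ranges over the eigenvalues of the Jacobian of \eqref{eq:slow}. All lie inside the unit circle, so the periodic solution is exponentially stable.

Along this solution $x=x^\star-\beta d+O(\eta)+o(1)$ as $\theta\to0$. Since $L(x^\star-\beta d)=y$,
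\[
x^\star(t)-\beta(t)d=\int_0^\infty\gamma\ee^{-\gamma t'}y(t-t')\,dt',
\]
which is interior to $\Sg$ by (b) and (c). If $\eta$ and then $\theta$ were chosen small enough, it follows that $g(x(t))<0$ for all $t$ and $e\not\equiv0$.

\section{Proof of Theorem~\ref{thm:convex}}

In the coordinates $\xi=(x,K_i^{-1/2}z)$, the law \eqref{eq:or} has the form \eqref{eq:loop} with $w=0$ and
\[
F=\bigl(\nabla f+H^\top(z+K_ph),\ -K_i^{1/2}h\bigr).
\]
This map is monotone. Every KKT triple satisfies (S), with $\mathcal N\ge h^\top K_ph$. By Proposition~\ref{prop:safe} and \eqref{eq:decay}, the functions $\xi$, $\dot\xi$ and $\lambda$ are bounded, and $\mathcal D$ and $\|h\|^2$ are integrable.

Let $\Psi=f+z^\top h+\frac12h^\top K_ph$. Then $\dot\Psi=-\|\dot x\|^2-\lambda^\top\dot g+h^\top K_ih$, and \eqref{eq:dPhi} gives
\[
\frac d{dt}(\gamma\Psi-\Phi)=-\gamma\|\dot x\|^2+\gamma h^\top K_ih+\mathcal D .
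\]
Since $\Psi$ and $\Phi$ are bounded, $\|\dot x\|^2$ is integrable. Hence there are times $t_k\to\infty$ along which $\dot x$, $h$ and $\tau\dot\lambda$ tend to zero and $(x,z,\lambda)$ tends to some $(\bar x,\bar z,\bar\lambda)$. Passing to the limit in \eqref{eq:loop} and \eqref{eq:slack} shows that this is a KKT triple.

Now center $W$ at this triple. Then $W(t_k)\to0$, and since $W$ is nonincreasing, $W(t)\to0$. By \eqref{eq:lower}, $\dot\txi+\gamma\txi\to0$, and so $\txi\to0$. If $\tau>0$, the same inequality gives $\lambda\to\bar\lambda$.

\end{document}
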